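# A Short Proof of the Optimal Intervention Policy for Default Contagion Under Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu (2017) described the asymptotically optimal equity injections during a default cascade on a directed configuration model, and the resulting fraction of defaults. We prove these results without differential equations or the maximum principle. We put a price on each link leaving a defaulted bank, after which the problem reduces to a comparison of two numbers for each bank. We assume that the empirical law of degrees and equities converges, with bounded second moments of the degrees and positive mean degree. Xu's degree cutoff and stability hypothesis are not needed, and the policy is asymptotically optimal among all adapted policies. A sign and one boundary case of the original statement are corrected.

*Key words:* default contagion, configuration model, partial information, Lagrangian relaxation.

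# Part 1. Introduction

## 1. Introduction

When a bank fails, its creditors lose their loans and may fail in turn. A regulator who discovers the loans only as they are written off must decide, loss by loss, whether to support the creditor. A default costs $1$, and a unit of support costs $K$. Xu [7] showed that in a large random network the best rule is to wait until an explicit time, which depends on the bank's degrees and equity, and to prevent its default from then on.

The reason can be stated briefly. Measure time by the fraction of loans revealed, and suppose that the cascade ends at time $y$. A bank with $i$ debtors and equity $c$ first needs help at its $c$-th loss, say at time $X$. Keeping it alive then takes on average
$$R=1+(i-c)\frac{y-X}{1-X}$$
units. Letting it fail costs $1-vj$, where $j$ is its number of creditors and $-v$ is the price of a defaulted loan. Xu's policy saves the bank when $KR<1-vj$. We turn this comparison into a proof.

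## 2. Relations to previous literature

The cascade without interventions was analysed by Amini, Cont and Minca [2]. The controlled dynamics come from Amini, Minca and Sulem [3], who used dynamic programming on a finite core–periphery network.

The results proved here are Theorems 10.2 and 10.3 of Xu [7], in the numbering of the arXiv text. The thresholds and the program (OP) below are Xu's. That proof truncates the degrees, obtains a system of differential equations by Wormald's method, applies Pontryagin's principle, and solves the resulting two-point boundary value problem. We know of no other proof.

The closest simplification is that of Amini, Cao and Sulem [1]. They derive limit theorems for the cascade from independent lifetimes of half links, and apply them to a different, budget-constrained planning problem. This device goes back to Janson and Luczak [5], and our random ordering of half links is its discrete form. Pricing a common constraint to separate a control problem into individual ones is also classical; see Whittle [6]. The argument of Section 8 is a one-dimensional case of Danskin's envelope argument [4]. No result of these papers is used below.

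## 3. Contributions

The proof has three steps.

1. Counting losses bounds the cost of every policy from below by a function $L(y,v)$ of the end time and the price.
2. A set inclusion bounds the cost of a threshold policy from above.
3. The two equations in (OP) say that $L$ is stationary in $y$ and in $v$. They can be satisfied at the min–max value of $L$, so the two bounds meet.

We never compute the trajectory of the controlled cascade, and this is why no stability hypothesis appears. The probabilistic estimates use only the inequalities of Chebyshev and Doob.

Part 2 describes the model. Part 3 carries out the three steps, states the theorems in Section 9 and deduces them in Section 10. The two corrections to [7] are explained in Remark 5.1 and Section 9.2.

# Part 2. Model Description and Dynamics

## 4. Basic setup

### 4.1. Initial condition

Each node $w\in[n]$ has a *type* $(i_w,j_w,c_w)\in\mathbb N_0^3$, consisting of its in degree, out degree and initial equity. The $m=\sum_w i_w=\sum_w j_w$ out half links are matched uniformly to the $m$ in half links, and all links are hidden at first. The nodes of $\mathcal D_0=\{w:c_w=0\}$ are in default, and the others are liquid.

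### 4.2. Dynamics

At each step one hidden out link of a defaulted node, chosen by independent exponential clocks, is revealed. We say that its end node is *hit*. The regulator may then intervene by giving that node one unit. The *buffer* of a node is its initial equity plus the units it has received. A liquid node defaults, permanently, if after this decision its number of hits equals its buffer.

The process ends when no defaulted node has a hidden out link. Let $T_n$ be the number of steps, $IT_n$ the number of interventions, $\mathcal D$ the final default set, and $D_n=|\mathcal D|$. Then
$$T_n=\sum_{w\in\mathcal D}j_w. \tag{4.1}$$
Given $K>0$, the stochastic control problem is to minimize
$$J_n=\mathbb E\,\frac{K\,IT_n+D_n}{n} \tag{SCP}$$
over all policies adapted to the revealed links.

Given the past, each revealed link ends at a uniformly chosen unused in half link. We may therefore order the $m$ in half links uniformly at random in advance, unseen by the regulator, and let step $k$ use the $k$-th one. The ordering does not depend on the policy.

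For a node with $c_w\ge1$, we call its $c_w$-th hit and all later hits *critical*.

# Part 3. The Asymptotic Control Problem

## 5. Assumptions and definitions

The following is assumed throughout.

**Assumption 1.** The empirical law $P_n$ of the types converges pointwise to a probability law $p$, and $\sum_w(i_w^2+j_w^2)=O(n)$. The mean degree $\lambda=\sum i\,p(i,j,c)=\sum j\,p(i,j,c)$ is positive.

By uniform integrability, $m/n\to\lambda$.

Xu's asymptotic control problem (ACP) is to minimize $\lim_n J_n$ over the following class of policies. They intervene only on a liquid node that would otherwise default. The decision at step $k+1$ is a piecewise constant function of $k/n$, chosen according to the node's degrees and buffer.

**Definition 5.1** (Threshold policy). Let $0\le z\le y\le1$ and $v\in\mathbb R$, and write $a=1-vj$. A type with $c=i\ge1$ and $a=K$ is *singular*. Put $x^{i,j,0}=y$, and for $1\le c\le i$ put
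$$
x^{i,j,c}=\begin{cases}
z&\text{if the type is singular},\\
y&\text{if } a\le K\text{ and the type is not singular},\\
1-(1-y)\dfrac{(i-c)K}{(i-c+1)K-a}&\text{if } K<a<K(1+(i-c)y),\\
0&\text{otherwise}.
\end{cases}
$$
The *threshold policy* of $(y,v,z)$ intervenes at step $k+1$ exactly when the node hit is liquid, would otherwise default, and satisfies $k\ge n\lambda x^{i,j,c}$. Here $(i,j)$ are its degrees and $c$ is its current buffer.

**Definition 5.2** (The program). Abbreviate $p=p(i,j,c)$ and $x=x^{i,j,c}$. With all outer sums taken over types, let
$$
\begin{aligned}
\tilde J(y,v,z)&=\sum_{c\le i}p\,\mathbb P(\mathrm{Bin}(i,x)\ge c),\qquad
\tilde I(y,v,z)=\frac1\lambda\sum_{c\le i}j\,p\,\mathbb P(\mathrm{Bin}(i,x)\ge c),\\
it(y,v,z)&=\sum_{1\le c\le i}p\sum_{l=c}^i\sum_{h=0}^{c-1}(l-c+1)\binom{i}{h,\,l-h,\,i-l}x^h(y-x)^{l-h}(1-y)^{i-l},\\
\tilde H(y,v)&=-\sum_{1\le c\le i}i\,p\min(a,K)\big[\mathbb P(\mathrm{Bin}(i-1,y)\ge c-1)-\mathbb P(\mathrm{Bin}(i-1,x)\ge c)\big].
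\end{aligned}
$$
The last expression does not depend on $z$. The program is
$$
\begin{gathered}
\text{minimize } K\,it+\tilde J\ \text{ over }\ 0\le z\le y\le 1,\ v\in\mathbb R,\\
\text{subject to }\ (1-y)(\tilde H-\lambda v)=0\ \text{ and }\ \tilde I=y .
\end{gathered}\tag{OP}
$$

**Remark 5.1.** In [7] a singular type has $x=y$, and a separate term $p(i,j,i)(y^i-z^i)$ is subtracted in $\tilde I$ and $\tilde J$. Taking $x=z$ has the same effect. This term counts rescued nodes, so it must be *added* in $it$, as it is here and in [7, Proposition 9.1]. The minus sign before it in the formula for $it$ in [7, Definition 10.3] is a misprint.

## 6. The problem of a single node

Draw a type $(i,j,c)$ from $p$ and give it $i$ independent uniform *marks* in $[0,1]$, which stand for the times of its hits. If $1\le c\le i$, let $X$ be the $c$-th smallest mark. Otherwise let $X=\infty$. Let $A(y)$ be the number of marks in $[X,y]$, so that $A(y)=0$ if $X>y$. On $\{X\le y\}$ put
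$$R(y)=1+(i-c)\frac{y-X}{1-X}.$$
Here and below, $0/0=0$. Given $X$, the $i-c$ larger marks are uniform on $[X,1]$. Hence $\mathbb E[A(y)\mid i,j,c,X]=R(y)$ on $\{X\le y\}$.

In these terms Definition 5.2 reads
$$
\tilde J=\mathbb P(c=0\text{ or }X<x),\qquad
\lambda\tilde I=\mathbb E[j;\ c=0\text{ or }X<x],\qquad
it=\mathbb E[A(y);\ X\ge x]. \tag{6.1}
$$
Define
$$L(y,v)=\lambda vy+\mathbb E[a;\ c=0]+\mathbb E[\min(a,KR(y));\ X\le y]. \tag{6.2}$$
This function is concave in $v$. It is continuous on $[0,1]\times\mathbb R$ by dominated convergence. Put
$$W(y)=\max_{-K-1\le v\le0}L(y,v),\qquad V=\min_{0\le y\le1}W(y).$$

**Lemma 6.1.** *The thresholds lie in $[0,y]$ and are nonincreasing in $c$. We have $KR(y)\ge a$ if $X<x$, and $KR(y)\le a$ if $x<X<y$. Consequently*
$$K\,it+\tilde J+\lambda v(y-\tilde I)=L(y,v). \tag{6.3}$$

*Proof.* For $0\le s<y$ let $\rho(s)=1+(i-c)(y-s)/(1-s)$. This is at least $1$ and is nonincreasing in both $s$ and $c$. If $a\le K$, then $K\rho\ge a$ everywhere, with equality everywhere for a singular type. If $a>K$, solving $K\rho(s)>a$ shows that
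$$x=\sup\{s\in[0,y):K\rho(s)>a\},\qquad \sup\emptyset=0.$$
The first two assertions follow. By (6.1),
$$K\,it+\tilde J-\lambda v\tilde I=\mathbb E[KR(y);\,x\le X\le y]+\mathbb E[a;\,c=0\text{ or }X<x],$$
which gives (6.3). ∎

**Lemma 6.2.**

1. *If $y<1$ or $v=1$, the left and right derivatives of $L$ in $v$ are $\lambda(y-\tilde I(y,v,0))$ and $\lambda(y-\tilde I(y,v,y))$, respectively.*
2. *The function $G=\lambda v-\tilde H$ is continuous on $[0,1)\times(-\infty,0]$, and there it equals $\partial_yL$ when $y>0$. Moreover $G(y,0)\ge0$, and $G(y,v)<0$ for $v<-K$.*

*Proof.* (1) Differentiate (6.2) under the expectation, the difference quotients being bounded by $j$. The minimum has derivative $-j$ if $a<KR(y)$ and $0$ if $a>KR(y)$. At a tie its left derivative is $0$ and its right derivative is $-j$.

If $y<1$, then $\rho$ is strictly decreasing unless $c=i$, so ties have positive probability only for singular types. These are excluded from the event $\{X<x\}$ by $z=0$ and included by $z=y$. If $v=1$, there are no ties with $j\ge1$, because $a\le0$. Now apply Lemma 6.1 and (6.1).

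(2) For a fixed type, $X$ has density $f_{i,c}(s)=i\,\mathbb P(\mathrm{Bin}(i-1,s)=c-1)$. By Leibniz's rule and Lemma 6.1,
$$
\frac{d}{dy}\int_0^y\min(a,K\rho(s))f_{i,c}(s)\,ds=\min(a,K)f_{i,c}(y)+K\int_x^y\frac{i-c}{1-s}f_{i,c}(s)\,ds .
$$
The last term vanishes unless $c<i$ and $a>K$. In that case its integrand is $i f_{i-1,c}(s)$. So in all cases the right side equals
$$i\min(a,K)\big[\mathbb P(\mathrm{Bin}(i-1,y)\ge c-1)-\mathbb P(\mathrm{Bin}(i-1,x)\ge c)\big].$$
This is continuous in $(y,v)$ for $y<1$, because $x$ is continuous there when $c<i$ and plays no role when $c=i$. For $v\le0$ it lies in $[0,Ki]$. We may therefore sum over types, and $0\le-\tilde H\le K\lambda$. ∎

## 7. Bounds for the contagion process with interventions

Give the $k$-th in half link of the ordering the mark $k/m$. Define $X_w$, $A_w(y)$, $R_w(y)$, $a_w$ and $x_w$ from the type and marks of node $w$ as above. None of them depends on the policy.

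**Lemma 7.1.** *Let $F$ be a function of a type and its marks, with $|F|\le C(1+i+j)$. Suppose that for each type it is continuous at almost every point of $[0,1]^i$. Then $\frac1n\sum_wF_w\to\mathbb EF$ in probability. The same holds with marks $(k-1)/(n\lambda)$ in place of $k/m$.*

*Proof.* For two distinct nodes of a fixed type, the positions of their in half links form a sample without replacement from $[m]$. Their marks therefore converge in law to $2i$ independent uniform variables. So the mean of $F_w$ converges and the covariance tends to zero. Chebyshev's inequality now handles any finite set of types.

The other types contribute at most $C\sum(1+i+j)P_n(i,j,c)$, summed over those types. Since $m/n\to\lambda$, this converges to the corresponding sum for $p$, which can be made arbitrarily small. ∎

Fix any adapted policy, and write $T=T_n$, $Y=T/m$ and $\mathcal D'=\mathcal D\setminus\mathcal D_0$. Suppose that $w\in\mathcal D'$ defaults at step $\sigma_w$, with $r_w$ in half links still unused. Put
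$$\hat R_w=1+r_w\frac{T-\sigma_w}{m-\sigma_w}.$$
Since $r_w\le i_w-c_w$ and $X_w\le\sigma_w/m\le Y$, we have
$$\hat R_w\le R_w(Y). \tag{7.1}$$

**Lemma 7.2.** *There is a random variable $e$ with $\mathbb E|e|\le2\sqrt m$ such that*
$$IT_n\ge\sum_wA_w(Y)-\sum_{w\in\mathcal D'}\hat R_w-e.$$

*Proof.* A node that is still liquid has received at least one unit per critical hit. Hence $IT_n\ge\sum_wA_w(Y)-Z$, where $Z$ counts the hits on nodes $w\in\mathcal D'$ at steps $\sigma_w,\dots,T$.

For $k\le T$, let $B_k$ be the number of in half links, unused after step $k$, that belong to nodes $w\in\mathcal D'$ with $\sigma_w\le k$. Put
$$e_k=\sum_{\sigma_w\le k}r_w\frac{m-k}{m-\sigma_w}-B_k .$$
Then $Z=\sum_{\mathcal D'}(1+r_w)-B_T=\sum_{\mathcal D'}\hat R_w+e_T$. It remains to bound $e=e_T$.

Let $\xi_k$ indicate that step $k$ uses one of the half links counted by $B_{k-1}$, and let $\varepsilon_k=1/(m-k+1)$. Then
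$$M_k=\sum_{l\le k\wedge T}(\xi_l-\varepsilon_lB_{l-1})$$
is a martingale whose increments have variance at most $1/4$. By Doob's inequality, $M^*=\max_k|M_k|$ has mean at most $\sqrt m$.

A node defaulting at step $k$ adds $r_w$ to both terms of $e_k$. Thus $e_k=(1-\varepsilon_k)e_{k-1}+M_k-M_{k-1}$, that is,
$$M_k-e_k=(1-\varepsilon_k)(M_{k-1}-e_{k-1})+\varepsilon_kM_{k-1}.$$
By induction $|M_k-e_k|\le M^*$, so $|e_T|\le2M^*$. ∎

**Proposition 7.1** (Lower bound). *Put $g_w(y)=(KR_w(y)-a_w)^+\mathbf 1_{X_w\le y}$ and*
$$\Delta_w=g_w(Y)-(K\hat R_w-a_w)\mathbf 1_{w\in\mathcal D'}.$$
*Then $\Delta_w\ge0$. For every sequence of adapted policies, uniformly for $v$ in a bounded set,*
$$\frac{K\,IT_n+D_n}{n}\ge L(Y,v)+\frac1n\sum_w\Delta_w-o_p(1). \tag{7.2}$$
*In particular, $(K\,IT_n+D_n)/n\ge V-o_p(1)$.*

*Proof.* The inequality $\Delta_w\ge0$ follows from (7.1). By (4.1), $D_n=vmY+\sum_{\mathcal D}a_w$. Lemma 7.2 therefore gives
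$$K\,IT_n+D_n\ge nL_n(Y,v)+\sum_w\Delta_w-Ke,$$
where
$$nL_n(y,v)=vmy+\sum_{w\in\mathcal D_0}a_w+K\sum_wA_w(y)-\sum_wg_w(y).$$
Since $KR-(KR-a)^+=\min(a,KR)$, Lemma 7.1 shows that $L_n(y,v)\to L(y,v)$ in probability.

The last two sums, divided by $n$, are nondecreasing in $y$ and have continuous limits. Also $L_n$ is Lipschitz in $v$ with constant $2m/n$. Comparison with a finite grid makes the convergence uniform on compact sets, which proves (7.2). Maximizing over $v\in[-K-1,0]$ gives the last assertion, because $W(Y)\ge V$. ∎

**Proposition 7.2** (Upper bound). *Suppose that $\tilde I(y,v,z)=y$. Under the threshold policy of $(y,v,z)$,*
$$D_n/n\le\tilde J+o_p(1),\qquad IT_n/n\le it+o_p(1).$$
*This remains true if the policy is altered on nodes whose initial type has $p(i,j,c)=0$.*

*Proof.* Use the marks $(k-1)/(n\lambda)$. A node with $X_w\ge x_w$ is rescued at its first critical hit, if that hit occurs. It is also rescued at every later hit, because the thresholds do not increase with the buffer. Hence
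$$\mathcal D\subseteq\mathcal D^*:=\{w:\ c_w=0,\text{ or }X_w<x_w,\text{ or }p(i_w,j_w,c_w)=0\}.$$
By Lemma 7.1, (6.1) and (4.1),
$$|\mathcal D^*|=n\tilde J+o_p(n),\qquad T_n\le\sum_{w\in\mathcal D^*}j_w=n\lambda y+o_p(n). \tag{7.3}$$
So only $o_p(n)$ steps have marks greater than $y$. The types with $p=0$ have total in degree $o(n)$. All remaining interventions are counted by $\sum_wA_w(y)\mathbf 1_{X_w\ge x_w}$, which equals $n\cdot it+o_p(n)$ by Lemma 7.1. ∎

## 8. Solutions of the constraints

**Proposition 8.1.** *There is $y\in[0,1]$ such that $L(y,v)\le V$ for all real $v$. Every such $y$ belongs to a feasible triple $(y,v,z)$ of (OP) with objective value $V$.*

*Proof.* Let $y$ minimize $W$, let $y'\ne y$, and let $v'$ attain the maximum defining $W(y')$. Since $L(y,v')\le V$, the mean value theorem gives a point $t$ strictly between $y$ and $y'$ with
$$(y'-y)\,G(t,v')\ge W(y')-V\ge0. \tag{8.1}$$
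Note also from (6.2) that $L(0,\cdot)$ is affine and nonincreasing, while $L(1,\cdot)$ is nondecreasing because $\mathbb Ej=\lambda$.

For the first assertion, let $y$ be the smallest minimizer of $W$. Only $v$ outside $[-K-1,0]$ need checking.

- Let $v>0$. If $y'<y$, then $W(y')>V$, so $G(t,v')<0$ and Lemma 6.2 gives $v'\ne0$. By concavity, $L(y',v)\le W(y')$. Now let $y'\uparrow y$. If $y=0$, use the monotonicity of $L(0,\cdot)$ instead.
- Let $v<-K-1$. If $y'>y$, then $G(t,v')\ge0$, so $v'\ge-K$. By concavity, $L(y',v)\le W(y')$. Now let $y'\downarrow y$. If $y=1$, use the monotonicity of $L(1,\cdot)$ instead.

For the second assertion, suppose $L(y,\cdot)\le V$. Then $y$ minimizes $W$, and $S=\{v:L(y,v)=V\}$ is an interval that meets $[-K-1,0]$. We find $v\in S$ satisfying the first constraint.

- If $0<y<1$, let $y'$ tend to $y$ from each side in (8.1). Limit points of $v'$ lie in $S\cap[-K-1,0]$. So on this interval $G(y,\cdot)$ takes a value $\le0$ and a value $\ge0$, and it has a zero there.
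- If $y=0$, the affine function $L(0,\cdot)$ is bounded above, so $S=\mathbb R$. By Lemma 6.2(2), $G(0,\cdot)$ has a zero.
- If $y=1$, the constraint is void. Take $v=1$, which lies in $S$ by monotonicity.

This $v$ maximizes $L(y,\cdot)$ over $\mathbb R$. Lemma 6.2(1) therefore gives $\tilde I(y,v,0)\le y\le\tilde I(y,v,y)$. By continuity in $z$, some $z\in[0,y]$ has $\tilde I(y,v,z)=y$. By (6.3), the objective value is $L(y,v)=V$. ∎

## 9. Main results

### 9.1. Contagion process with interventions

Given $(y,v)$, call a type with $1\le c\le i$ *tied* if $K(i-c+1)=1-vj$ and either $c=i$ or $y=1$. For $y<1$ the tied types are exactly the singular ones.

**Theorem 9.1** (Optimal policy). *Suppose Assumption 1 holds.*

1. *The program (OP) has an optimal solution, and its value is $V$. The minimum in (SCP) converges to $V$.*
2. *For every optimal solution $(y^*,v^*,z^*)$ of (OP), the threshold policy has $J_n\to V$. It therefore solves (ACP), and is asymptotically optimal among all adapted policies.*
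3. *Conversely, consider adapted policies that intervene only on liquid nodes that would otherwise default. Suppose that $J_n\to V$ and that $T_n/m$ converges in probability to a constant $y$. Then (OP) has an optimal solution $(y,v,z)$ whose threshold rule agrees with every decision taken on all but $o_p(n)$ of the nodes of untied type.*

**Theorem 9.2** (Final defaults). *Suppose Assumption 1 holds, and let $(y^*,v^*,z^*)$ be an optimal solution of (OP). Under its threshold policy,*
$$\frac{D_n}{n}\xrightarrow{p}\tilde J(y^*,v^*,z^*),\qquad \frac{IT_n}{n}\xrightarrow{p}it(y^*,v^*,z^*),\qquad \frac{T_n}{m}\xrightarrow{p}y^*.$$
*In particular:*

1. *If $y^*=0$, then $D_n/n\xrightarrow{p}\sum_{i,j}p(i,j,0)$.*
2. *If $y^*=1$, all but $o_p(n)$ nodes of positive out degree default. If also $p(i,0,c)=0$ whenever $c\ge1$, then $D_n/n\xrightarrow{p}1$.*

### 9.2. Discussion

Xu assumes that $p(i,j,c)=0$ when $c\le i$ and a degree reaches a cutoff, and never intervenes on nodes of such degrees. Proposition 7.2 allows this alteration of the policy, so Theorems 9.1(2) and 9.2 hold for it with the same proofs. Xu's further hypothesis, that $y^*=1$ or $y^*$ is a stable fixed point of $\tilde I$, is not used.

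Theorem 9.1(3) corresponds to the necessary conditions that [7] obtains from the maximum principle. There too the limiting end time is deterministic, and the principle does not determine the control at ties.

Theorem 10.3(1) of [7] asserts that $y^*=1$ always implies $D_n/n\to1$. This is false without a condition on the nodes of out degree zero. Let half of the nodes have type $(1,1,0)$, and let the rest be isolated, of type $(0,0,1)$. Then $\tilde I\equiv1$, so $y^*=1$, but $D_n=n/2$. The limit $\tilde J$ is correct in all cases.

## 10. Proofs

### 10.1. Proof of Theorem 9.1

Write $C_n=(K\,IT_n+D_n)/n$. These variables are uniformly bounded, so bounds in probability pass to $J_n=\mathbb EC_n$.

*Parts (1) and (2).* Under the threshold policy of any feasible triple, Propositions 7.1 and 7.2 give
$$V-o_p(1)\le C_n\le K\,it+\tilde J+o_p(1). \tag{10.1}$$
So every feasible triple has objective value at least $V$. By Proposition 8.1, some feasible triple has value $V$. For each optimal triple, (10.1) now gives $J_n\to V$. Every sequence of adapted policies has $\liminf J_n\ge V$ by Proposition 7.1. This proves both parts.

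*Part (3).* From $C_n\ge V-o_p(1)$ and $\mathbb EC_n\to V$ we get $C_n\to V$ in probability. Then (7.2) shows that $L(y,v)\le V$ for every real $v$. Take $(y,v,z)$ from Proposition 8.1. Since $L(y,v)=V$, (7.2) gives $\sum_w\Delta_w=o_p(n)$.

For $\delta>0$, call $w$ *clear* if
$$i_w\le1/\delta,\qquad X_w<y-\delta,\qquad |X_w-x_w|>\delta,\qquad |KR_w(y)-a_w|>\delta .$$
Decisions arise only for nodes with $X_w\le Y$. For an untied type, $KR(y)\neq a$ almost surely on $\{X\le y\}$. By Lemma 7.1, the fraction of nodes that are untied, are not clear and have $X_w\le y+\delta$ converges to a limit that vanishes as $\delta\to0$. It thus suffices to treat clear nodes for fixed $\delta$.

With probability tending to one, $|Y-y|<\delta/2$ and every clear node satisfies
$$K|R_w(Y)-R_w(y)|\le K|Y-y|/\delta^2<\delta/2.$$
The two scalings of the marks differ by less than $\delta$ for large $n$. So by Lemma 6.1, the threshold rule lets a clear node default at its first critical hit if $KR_w(y)>a_w$, and otherwise always rescues it. There are three ways to depart from this.

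- The node survives although $KR_w(y)>a_w$. Then $\Delta_w=g_w(Y)\ge\delta/2$.
- It defaults although $KR_w(y)<a_w$. Then $\Delta_w\ge a_w-K\hat R_w\ge\delta/2$.
- It defaults later than its first critical hit. Then $r_w\le i_w-c_w-1$, so $\Delta_w\ge K(R_w(Y)-\hat R_w)\ge K(Y-X_w)\ge K\delta/2$.

Since $\sum_w\Delta_w=o_p(n)$, only $o_p(n)$ clear nodes do any of these. ∎

### 10.2. Proof of Theorem 9.2

Proposition 7.2 gives $D_n/n\le\tilde J+o_p(1)$ and $IT_n/n\le it+o_p(1)$. Proposition 7.1 gives $C_n\ge K\,it+\tilde J-o_p(1)$, because $K\,it+\tilde J=V$. Both upper bounds are therefore equalities up to $o_p(1)$.

It follows from (7.3) that $|\mathcal D^*\setminus\mathcal D|=o_p(n)$. By the Cauchy–Schwarz inequality and Assumption 1, this set has total out degree $o_p(n)$. Now (4.1) and (7.3) give $T_n=n\lambda y^*+o_p(n)$.

If $y^*=0$, all thresholds vanish, so $\tilde J=\mathbb P(c=0)$.

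If $y^*=1$, the surviving nodes have total out degree $m-T_n=o_p(n)$, so only $o_p(n)$ of them have positive out degree. Under the additional condition, only $o(n)$ nodes of out degree zero are liquid initially. ∎

# Part 4. Summary

Under Assumption 1, the least cost per bank converges to
$$\min_{0\le y\le1}\ \max_{-K-1\le v\le0}L(y,v).$$
Xu's thresholds are the times at which the expected cost of supporting a bank falls to the priced cost of its default. The expected cost of support cannot rise as time passes or as the bank's remaining loans are used up. For this reason the optimal policy never abandons a bank that it has once rescued.
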